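# How accurate must a surrogate be to replace the fitness function? A sharp threshold for smooth strongly convex problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Surrogate-assisted evolutionary algorithms spend precise evaluations to protect themselves from model errors. This paper determines when that protection is necessary on smooth strongly convex problems in $n$ variables with condition number $\kappa$. We assume that, under every isotropic Gaussian mutation distribution, the surrogate orders two independent candidates correctly with probability at least $a$. Its errors are otherwise arbitrary, and its verdicts need not be transitive. We find an explicit critical accuracy $a_*(\kappa)$, which for all $\kappa\ge6$ is a single constant between $0.581$ and $0.582$. For fixed $\kappa$ and $a>a_*(\kappa)$, linear convergence is possible without any precise evaluation, using a number of surrogate calls linear in $n$, although with a large constant. For fixed $a<a_*(\kappa)$, every algorithm without precise evaluations needs exponentially many calls to get reliably closer to the optimum, even on quadratics. A second threshold, $2/3$, decides whether a descent direction can be found from local verdicts. For real-valued surrogates that may be refitted for each mutation distribution, and $\kappa\ge6$, the critical accuracy lies between $0.54$ and $0.582$.

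**Keywords:** Theoretical analysis; Surrogate-assisted evolutionary algorithm; Evolution control; Prediction accuracy; Phase transition

## 1. Introduction

When fitness evaluations are expensive, evolutionary algorithms delegate part of their selection to a surrogate. Because a surrogate may lead the search to a false optimum, it is normally combined with precise evaluations, a practice known as evolution control [10,11]. Chen, Xie and Zou [4] studied this rigorously for a (1+1) algorithm that screens candidates with a low-quality model and overrules a rejection with probability $p$. On two one-dimensional problems they showed that the same model can help or hinder, depending on where its verdicts are wrong. Their work raises a basic question: how many wrong verdicts can be tolerated before precise evaluations become indispensable?

Later studies have examined particular algorithms or random errors. Kayhani and Arnold [12] analyzed a (1+1) evolution strategy whose surrogate has Gaussian errors. Akimoto [1] gave sufficient correlation conditions for an information-geometric update to point downhill. Hanawa, Harada and Miura [8] experimented with pairwise surrogates of adjustable accuracy and observed thresholds that depend on the management strategy. Ma and Zhao [13] studied how to audit and certify surrogates. If comparison errors are independent, any fixed advantage over guessing can be amplified by repetition; see [9], and [3] for recent work on noisy comparisons.

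Repetition does not correct systematic errors. For these, one can fit a half-space to the local verdicts by agnostic learning [5]. The triangle inequality then guarantees a descent direction when the accuracy exceeds $3/4$. We know of no earlier sharp threshold that applies to all algorithms.

This paper finds such a threshold for smooth strongly convex functions and pairwise surrogates that have accuracy at least $a$ under every isotropic Gaussian mutation distribution. For fixed $\kappa\ge6$, the results for algorithms without precise evaluations are as follows.

| Accuracy | Worst-case outcome |
|---|---|
| $a<0.581\ldots$ | Reliable progress needs $\exp(\Omega(n))$ calls (Theorem 2). |
| $0.581\ldots<a<2/3$ | Local verdicts cannot guarantee an expected improvement (Theorem 3), yet $O(n)$ calls halve the error (Theorem 1). |
| $a>2/3$ | Local verdicts give a descent direction, and linear convergence at a cost polynomial in $n$ and $\kappa$ (Theorem 3). |

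We count surrogate calls only. The cost of building the surrogate and the computation between calls are not counted. In the middle range, our bound on the constant is exponential in a polynomial of $\kappa$ and $1/(a-a_*(\kappa))$.

Section 2 presents the model, the critical accuracy and two algorithms. Section 3 proves the three theorems, and Section 4 concludes.

## 2. Surrogate-only algorithms

### 2.1. The surrogate model

Let $n\ge2$, and let $\mathcal F_\kappa$ consist of the differentiable functions $f:\mathbb R^n\to\mathbb R$ with

$$\tfrac12|y-x|^2\le f(y)-f(x)-\nabla f(x)\cdot(y-x)\le\tfrac\kappa2|y-x|^2\qquad\text{for all }x,y.$$

Only the order of function values matters below, so strictly increasing transformations of these functions are also covered. Let $x^*$ be the minimizer, $g=\nabla f(x)$ and $d=x-x^*$. Then

$$|d|\le|g|\le\kappa|d|,\qquad f(x)-f(x^*)\le\tfrac12|g|^2,\qquad g\cdot d\ge\rho_\kappa|g||d|,\quad\text{where }\rho_\kappa=\frac{2\sqrt\kappa}{1+\kappa}.\tag{1}$$

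The last inequality follows from $(1+\kappa)\,g\cdot d\ge\kappa|d|^2+|g|^2$ [14, Theorem 2.1.12].

**Definition 1.** A *surrogate* is a measurable function $S(x,\sigma;y,y')\in\{-1,1\}$. It is *$a$-accurate* for $f$ if, for every $x\in\mathbb R^n$ and $\sigma>0$,

$$\mathbf P\big\{S(x,\sigma;y,y')=\operatorname{sgn}(f(y)-f(y'))\big\}\ge a,$$

where $y,y'$ are independent with distribution $N(x,\sigma^2I)$. It is *fixed* if it does not depend on $(x,\sigma)$. It is *real-valued* if $S=\operatorname{sgn}(f_A(y)-f_A(y'))$ for a model $f_A$, which may depend on $(x,\sigma)$.

We set $\operatorname{sgn}0=1$ and write $\gamma=2a-1$. For real-valued surrogates without ties, the condition says that Kendall's rank correlation is at least $\gamma$.

A *surrogate-only algorithm* knows $n,\kappa,a$ and a radius $R\ge|x^*|$. It may be randomized and may call $S$ at any adaptively chosen arguments, but it never evaluates $f$.

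### 2.2. Summarizing the verdicts at a point

Throughout, $z\sim N(0,I)$, and $\xi,\xi'$ are independent standard normal variables. We write $\varphi,\Phi$ for the normal density and distribution function, and $P_V$ for the orthogonal projection onto a subspace $V$. For measurable $h:\mathbb R^n\to[-1,1]$, a unit vector $u$ and a vector $p$ with $|p|\le1$, put

$$s_u(z)=\operatorname{sgn}(u\cdot z),\qquad A_h(u)=\mathbf E[hs_u],\qquad k_p(z)=\mathbf E_\xi\operatorname{sgn}\big(p\cdot z+\sqrt{1-|p|^2}\,\xi\big).$$

Thus $\mathbf E[s_u\mid P_Vz]=k_{P_Vu}(z)$. Two signs $s_u,s_{u'}$ differ with probability $\angle(u,u')/\pi$. Hence

$$\mathbf E[s_us_{u'}]=\psi(u\cdot u'),\quad\text{where }\psi(t)=\tfrac2\pi\arcsin t,\qquad \mathbf E|s_u-s_{u'}|\le|u-u'|.\tag{2}$$

The unit vectors $(p,\sqrt{1-|p|^2})$ and $(q,\sqrt{1-|q|^2})$ have squared distance at most $|p-q|^2+2|p-q|\le4|p-q|$. Applying (2) in $\mathbb R^{n+1}$ gives

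$$\mathbf E|k_p|=\psi(|p|)\le|p|,\qquad \mathbf E|k_p-k_q|\le2|p-q|^{1/2}.\tag{3}$$

**Lemma 1.** *Let $S$ be $a$-accurate for $f\in\mathcal F_\kappa$. Let $\eta>0$ and $\delta,\beta\in(0,1)$. At any point $x$, one can use $O((n+\log(1/\beta))/\delta^2)$ calls, with candidates drawn from one mutation distribution centered at $x$, to produce $h:\mathbb R^n\to[-1,1]$ such that, with probability at least $1-\beta$,*

$$|\nabla f(x)|\ge\eta\quad\Longrightarrow\quad A_h\big(\nabla f(x)/|\nabla f(x)|\big)\ge\gamma-\delta.\tag{4}$$

**Proof.** Take $\sigma=\delta^2\eta/(64\kappa n)$. Write the candidates as $y=x+\sigma(w+z)/\sqrt2$ and $y'=x+\sigma(w-z)/\sqrt2$, with $w,z$ independent standard Gaussian vectors. Let $h_0(z)=\mathbf E[S\mid z]$.

Suppose that $g=\nabla f(x)$ has $|g|\ge\eta$, and put $u=g/|g|$. Then

$$\big|f(y)-f(y')-\sqrt2\,\sigma\, g\cdot z\big|\le\tfrac12\kappa\sigma^2(|w|^2+|z|^2).$$

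So $f(y)-f(y')$ has sign $s_u(z)$ unless $|u\cdot z|\le\delta/8$ or $|w|^2+|z|^2>16n/\delta$. Each exception has probability at most $\delta/8$. Therefore $A_{h_0}(u)\ge\gamma-\delta/2$.

Let $\hat A(v)$ be the average of $S\,s_v(z)$ over $N$ independent pairs. For a class of VC dimension $m$, empirical frequencies from $O((m+\log(1/\beta))/\delta^2)$ samples are uniformly within $\delta/16$ of the probabilities, with probability at least $1-\beta$ [2, Chapter 4]. The events $\{S=s_v(z)\}$ form a class of VC dimension at most $n+1$. Thus the stated number of calls gives $\sup_v|\hat A(v)-A_{h_0}(v)|\le\delta/8$.

Fix a sequence that is $L^1$-dense among the $[-1,1]$-valued functions. Let $h$ be its first member with $\sup_v|A_h(v)-\hat A(v)|\le\delta/4$, or $h=0$ if there is none. On the preceding event such a member exists, and it satisfies (4). □

The next lemma shows that the verdicts at a point carry information about few directions. A dimension reduction of this kind appears in [5]. Our proof uses the energy increment argument of Frieze and Kannan [6].

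**Lemma 2.** *Given $h_0,h_1,h_2:\mathbb R^n\to[-1,1]$, a subspace $W$ and $\delta>0$, there is a subspace $V\supseteq W$ with $\dim V\le\dim W+3/\delta^2$ such that*

$$\big|A_{h_i}(u)-\mathbf E[h_ik_{P_Vu}]\big|\le\delta\qquad\text{for all unit }u\text{ and }i=0,1,2.$$

**Proof.** Write $h^V=\mathbf E[h\mid P_Vz]$, so that $\mathbf E[hk_{P_Vu}]=\mathbf E[h^Vs_u]$. Start with $V=W$. If some $(i,u)$ violates the inequality, pass to $V'=V+\mathbb Ru$. Since $A_{h_i}(u)=\mathbf E[h_i^{V'}s_u]$, the Cauchy–Schwarz inequality gives $\|h_i^{V'}-h_i^V\|_2>\delta$. By orthogonality, $\sum_j\|h_j^V\|_2^2$ increases by more than $\delta^2$. This sum never exceeds $3$. □

### 2.3. The critical accuracy

For $0<\rho<1$ let $K_\rho(t)=2\Phi(\rho t/\sqrt{1-\rho^2})-1$, and let $K_1=\operatorname{sgn}$. Then $k_{\rho v}(z)=K_\rho(v\cdot z)$ for every unit vector $v$. With $Z$ standard normal and $\theta\ge0$, put

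$$\alpha(\theta)=-\mathbf E\operatorname{sgn}(|Z|-\theta),\qquad G(\rho,\theta)=\mathbf E\big[K_\rho(|Z|)\operatorname{sgn}(|Z|-\theta)\big].$$

As $\theta$ grows, $\alpha$ increases strictly from $-1$ to $1$, while $G$ decreases from a positive to a negative value. They agree at a unique point $\theta_\rho$, which depends continuously on $\rho$. Denote the common value by $\Gamma(\rho)$.

**Definition 2.** The *critical accuracy* is

$$a_*(\kappa)=\frac{1+\gamma_*(\kappa)}2,\qquad\text{where }\gamma_*(\kappa)=\max_{\rho_\kappa\le\rho\le1}\Gamma(\rho).$$

**Proposition 1.** *We have $a_*(1)=1/2$, and $a_*(\kappa)>1/2$ for $\kappa>1$. For $\kappa\ge6$, $a_*(\kappa)$ does not depend on $\kappa$ and satisfies*

$$0.581<\sqrt{5/2}-1\le a_*(\kappa)<0.582.$$

**Proof.** Since $G(1,\theta)=-\alpha(\theta)$, we have $\Gamma(1)=0$. For $\rho<1$, the function $K_\rho$ is strictly increasing, so $G>0=\alpha$ at the median of $|Z|$. Hence $\Gamma(\rho)>0$.

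For $\rho=1/\sqrt2$, the variable $K_\rho(|Z|)$ is uniform on $[0,1]$. With $w=2\Phi(\theta)-1$, the equation $\alpha=G$ reads $2w-1=\frac12-w^2$. So $w=\sqrt{5/2}-1=0.58113\ldots$, and the root $\theta_0$ lies in $(0.80,0.81)$. Put $\Gamma_0=2w-1$.

Differentiation under the expectation gives

$$\frac{d}{d\omega}G(\sin\omega,\theta_0)=\frac2\pi\left(2\exp\Big(-\frac{\theta_0^2}{2\cos^2\omega}\Big)-1\right).$$

This derivative decreases in $\omega$, lies in $(0,0.035)$ at $\pi/4$, and is negative at $\pi/4+0.04$. Therefore $G(\rho,\theta_0)\le\Gamma_0$ for $\rho\le1/\sqrt2$, and $G(\rho,\theta_0)\le\Gamma_0+0.0014$ for all $\rho$. Monotonicity in $\theta$ gives $\Gamma(\rho)\le\max\{\Gamma_0,G(\rho,\theta_0)\}$. The claims follow because $\rho_\kappa<1/\sqrt2$ for $\kappa\ge6$. □

### 2.4. Two algorithms

Algorithm 1 is for $a>a_*(\kappa)$. It performs one stage, in coordinates where $|x^*|\le1$. Its parameters are

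$$\delta=\frac{\gamma-\gamma_*(\kappa)}4\le\frac14,\qquad\eta=\frac{\delta^4}{24\kappa},\qquad D=\left\lceil\frac{4\kappa^3}{\eta^2}\right\rceil.$$

**Algorithm 1.** One stage of branching search.

1. Start with an empty archive and a tree whose root is the subspace $\{0\}$.
2. **For** each node $W$ of depth less than $D$:
   - Choose a smallest $\eta/(2\kappa)$-net of $\{x\in W:|x|\le\kappa\}$.
   - At each net point $x$, obtain $h_x$ from Lemma 1 and archive $(x,h_x)$.
   - For each ordered triple $(x_0,x_1,x_2)$ of net points, with repetition allowed, apply Lemma 2 to $h_{x_0},h_{x_1},h_{x_2}$ and $W$. Add the resulting $V$ as a child of $W$.
3. Call a function in $\mathcal F_\kappa$ *consistent* if its minimizer lies in the closed unit ball and it satisfies (4) for every archived pair.
4. **Output** the minimizer of any consistent function, or $0$ if there is none.

Algorithm 2 is for $a>2/3$ and keeps a single individual. Here $\delta=a-2/3$ and $\chi=\sqrt{3a(3a-2)/8}$.

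**Algorithm 2.** Local search.

1. Set $x_0=0$ and $B_0=\kappa R^2/2$.
2. **For** $t=0,\dots,T-1$:
   - Put $\ell_t=\chi\sqrt{2B_t}/(2\kappa)$, and obtain $h$ at $x_t$ from Lemma 1 with $\eta=\ell_t$.
   - Let $m$ be the shortest vector in the convex hull of the unit vectors $u$ with $A_h(u)\ge\gamma-\delta$. Put $d_t=m/|m|$, or take any unit vector if this is undefined.
   - Set $x_{t+1}=x_t-\ell_td_t$ and $B_{t+1}=(1-3\chi^2/(4\kappa))B_t$.
3. **Output** $x_T$.

## 3. Analysis of the accuracy thresholds

### 3.1. Convergence above the critical accuracy

The function $\Gamma$ limits how well one set of verdicts can serve two gradients whose projections point in opposite directions.

**Lemma 3.** *For every $h:\mathbb R^n\to[-1,1]$, every unit vector $v$ and $0<r_2\le r_1\le1$,*

$$\min\big\{\mathbf E[hk_{-r_1v}],\ \mathbf E[hk_{r_2v}]\big\}\le\Gamma(r_2/r_1).$$

**Proof.** Put $\rho=r_2/r_1$ and $Z=r_1v\cdot z+\sqrt{1-r_1^2}\,\xi$. The first expectation is $I_1=-\mathbf E[h\operatorname{sgn}Z]$. The variable $\rho Z+\sqrt{1-\rho^2}\,\xi'$ is $r_2v\cdot z$ plus independent Gaussian noise of variance $1-r_2^2$. So the second expectation is $I_2=\mathbf E[hK_\rho(Z)]$.

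Let $b=K_\rho(\theta_\rho)\ge0$. Because $K_\rho$ is odd and nondecreasing,

$$bI_1+I_2\le\mathbf E\big|K_\rho(|Z|)-b\big|=\mathbf E\big[(K_\rho(|Z|)-b)\operatorname{sgn}(|Z|-\theta_\rho)\big]=(1+b)\Gamma(\rho).\qquad\square$$

**Theorem 1.** *Let $\kappa\ge1$, $a>a_*(\kappa)$, $0<\varepsilon<R$ and $0<\beta<1$. Put $J=\lceil\log_2(R/\varepsilon)\rceil$. There is a surrogate-only algorithm with the following property. For every $f\in\mathcal F_\kappa$ with $|x^*|\le R$ and every $a$-accurate surrogate, it outputs a point within $\varepsilon$ of $x^*$ with probability at least $1-\beta$, using at most*

$$C\,J\,\big(n+\log(J/\beta)\big)$$

*calls. The constant satisfies $C\le\exp\big((\kappa/(a-a_*(\kappa)))^{O(1)}\big)$ and does not depend on $n$.*

**Proof.** The main task is to show that any two consistent functions $f_1,f_2$ in Algorithm 1 have minimizers with $|x_1^*-x_2^*|\le1/2$. Put $f_0=(f_1+f_2)/2\in\mathcal F_\kappa$.

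*1. Some node of the tree is nearly stationary for $f_0,f_1,f_2$.* Each $f_i$ has $|\nabla f_i(0)|\le\kappa$. By (1), its minimizer on any subspace has norm at most $\kappa$, and $f_i(0)-\min f_i\le\kappa^2/2$.

Follow a path from the root as follows. At $W$, let $x_i$ be a net point nearest to the minimizer of $f_i$ on $W$, and move to the child $V$ of $(x_0,x_1,x_2)$. Smoothness and one gradient step within $V$ give

$$\min_Vf_i\le f_i(x_i)-\frac{|P_V\nabla f_i(x_i)|^2}{2\kappa}\le\min_Wf_i+\frac{\eta^2}{8\kappa}-\frac{|P_V\nabla f_i(x_i)|^2}{2\kappa}.$$

The three minima are nonincreasing along the path, and their total decrease is at most $3\kappa^2/2$. Thus at some step each decreases by at most $3\kappa^2/(2D)$. Fix that step and write $P=P_V$. Then

$$|P\nabla f_i(x_i)|^2\le\frac{\eta^2}4+\frac{3\kappa^3}D\le\eta^2,\qquad i=0,1,2.\tag{5}$$

*2. Both minimizers are close to $V$.* Let $g=\nabla f_i(x_j)$, with $i\in\{1,2\}$ and $j\in\{0,1,2\}$. If $|g|\ge\eta$, then (3), Lemma 2 and consistency give

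$$\frac{|Pg|}{|g|}\ge\mathbf E\big[h_{x_j}k_{Pg/|g|}\big]\ge\gamma-2\delta=\gamma_*(\kappa)+2\delta\ge2\delta.\tag{6}$$

In all cases, therefore, $|g|\le\max\{\eta,|Pg|/(2\delta)\}$. Together with (1) and (5), this yields

$$|x_i-x_i^*|\le\frac{\eta}{2\delta},\qquad i=1,2.\tag{7}$$

*3. Distant minimizers contradict Lemma 3.* Suppose that $|x_1^*-x_2^*|>1/2$. For $i=1,2$ put $g_i=\nabla f_i(x_0)$ and $d_i=x_0-x_i^*$. One of the $|g_i|$ exceeds $1/4$, so (6) shows that its projection has norm greater than $\delta/2$. By (5), $|Pg_1+Pg_2|\le2\eta$. Hence, for both indices,

$$|g_i|\ge|Pg_i|\ge\delta/4\ge\eta,\qquad|d_i|\ge\delta/(4\kappa).$$

Put $p_i=Pg_i/|g_i|$. Since $x_0-x_i\in V$, (7) gives $|d_i-Pd_i|\le\eta/(2\delta)$. By (1),

$$\rho_\kappa|d_i|\le\frac{g_i\cdot d_i}{|g_i|}\le|p_i||d_i|+\frac\eta{2\delta},\qquad\text{so}\qquad|p_i|\ge\rho_\kappa-\frac{2\kappa\eta}{\delta^2}.$$

Let $v=Pg_2/|Pg_2|$ and $r_i=\max\{|p_i|,\rho_\kappa\}$. The unit vector along $Pg_1$ is within $2|Pg_1+Pg_2|/|Pg_1|\le16\eta/\delta$ of $-v$. Consequently,

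$$\max\{|p_1+r_1v|,\ |p_2-r_2v|\}\le\frac{16\eta}\delta+\frac{2\kappa\eta}{\delta^2}\le\frac{6\kappa\eta}{\delta^2}=\frac{\delta^2}4.$$

By (3) and (6), both $\mathbf E[h_{x_0}k_{-r_1v}]$ and $\mathbf E[h_{x_0}k_{r_2v}]$ are at least $\gamma_*(\kappa)+\delta$. The ratio of the smaller $r_i$ to the larger lies in $[\rho_\kappa,1]$. After exchanging the indices and reversing $v$ if necessary, this contradicts Lemma 3. Thus $|x_1^*-x_2^*|\le1/2$.

*4. Repeating the stage.* Every subspace in the tree has dimension at most $3D/\delta^2$. So every net has at most $M=(1+4\kappa^2/\eta)^{3D/\delta^2}$ points, and a stage applies Lemma 1 at most $Q=DM^{3D}$ times. Give each application fresh samples and failure probability $\beta/(QJ)$.

If no application fails, the true function is consistent, so the output $\hat x$ is within $1/2$ of $x^*$. The function $4f(\hat x+x/2)$ again belongs to $\mathcal F_\kappa$ and has its minimizer in the unit ball. This change of coordinates preserves accuracy. After an initial scaling by $R$, running $J$ stages and taking a union bound proves the theorem. □

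For fixed $\kappa$, $a$ and $\beta\le1/2$, the term $nJ$ has the optimal order, even for a perfect surrogate. Indeed, for each random seed, $N$ verdicts allow at most $2^N$ outputs. These locate the center of a sphere function, drawn uniformly from the ball of radius $R$, with probability at most $2^N(\varepsilon/R)^n$.

### 3.2. Failure below the critical accuracy

We now construct verdicts that are accurate for a sphere function and, at most points, for an ellipsoid with a different center. The exceptional points are hidden by concentration of measure, a device also used for erroneous value oracles in [15].

**Theorem 2.** *Let $\kappa>1$ and $a<a_*(\kappa)$. There are $c>0$ and $n_0$, depending only on $\kappa$ and $a$, such that the following hold for $n\ge n_0$.*

*(i) For every surrogate-only algorithm making at most $\exp(cn)$ calls, there are a quadratic $f\in\mathcal F_\kappa$ with $|x^*|=R$ and a fixed $a$-accurate surrogate for which the output $\hat x$ satisfies*

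$$\mathbf P\{|\hat x-x^*|\ge R\}\ge\tfrac12-\exp(-cn).$$

*(ii) If $\kappa\ge6$ and $a\le0.54$, the same conclusion holds with a real-valued surrogate, depending on $(x,\sigma)$, in place of the fixed one.*

**Proof.** Scale so that $R=1$. For (i), choose $\rho\in[\rho_\kappa,1)$ with $\Gamma(\rho)=\gamma_*(\kappa)$. For (ii), choose $\rho=1/\sqrt2$. Let $\lambda\in(1,\kappa]$ solve $2\sqrt\lambda/(1+\lambda)=\rho$.

*1. The two problems.* Let $\Pi$ be a uniformly random orthogonal projection of rank $\lfloor n/(1+\lambda)\rfloor$, and let $H=I+(\lambda-1)\Pi$. Fix a unit vector $e$, and put

$$f_0(y)=\tfrac12|y-e|^2,\qquad f_H(y)=\tfrac12(y+e)\cdot H(y+e).$$

Both belong to $\mathcal F_\kappa$. At a point $x$, let $u,v$ be the unit vectors along $x-e$ and $x+e$, using $e$ in place of a zero vector. Let $u'=Hv/|Hv|$. Away from $\pm e$, the gradient directions of $f_0$ and $f_H$ are $u$ and $u'$.

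Given $\nu>0$, call $x$ *typical* for $H$ if $|Hv|$ is within $\nu$ of $\sqrt\lambda$ and the projection of $u'$ onto $\operatorname{span}(u,v)$ is within $\nu$ of $\rho v$.

For a fixed unit vector $w$, concentration on the sphere [16, Section 5.1] shows that $w\cdot\Pi w$ differs from $\operatorname{rank}\Pi/n$ by more than $t$ with probability at most $2\exp(-c_0nt^2)$, where $c_0>0$ is absolute. Hence $|Hv|^2=1+(\lambda^2-1)\,v\cdot\Pi v$ concentrates at $\lambda$. By polarization, $w\cdot Hv$ concentrates at $\frac{2\lambda}{1+\lambda}\,w\cdot v=\rho\sqrt\lambda\,w\cdot v$. Apply this to an orthonormal basis of $\operatorname{span}(u,v)$. For some $c=c(\nu,\lambda)>0$ and all large $n$, we obtain

$$\mathbf P_H\{x\text{ is not typical}\}\le\exp(-2cn)\qquad\text{for every fixed }x.\tag{8}$$

*2. The surrogate for (i).* Define

$$h_x(z)=\begin{cases}s_v(z),&|v\cdot z|>\theta_\rho,\\ s_u(z),&|v\cdot z|\le\theta_\rho.\end{cases}$$

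On the inner region $h_x$ agrees with $s_u$, and on the outer region it has the sign of $k_{\rho v}$. Assuming the worst on the other region in each case gives

$$A_{h_x}(u)\ge\alpha(\theta_\rho)=\Gamma(\rho),\qquad\mathbf E[h_xk_{\rho v}]\ge G(\rho,\theta_\rho)=\Gamma(\rho).$$

The function $h_x$ depends only on the projection of $z$ onto $\operatorname{span}(u,v)$. So (3) gives $A_{h_x}(u')\ge\Gamma(\rho)-2\sqrt\nu$ at typical points. Fix $\nu$ so that this exceeds $\gamma$.

For $y\ne y'$ with midpoint $x$, put

$$S_0(y,y')=h_x\big(\sqrt n\,(y-y')/|y-y'|\big),$$

and put $S_0(y,y)=1$. Let $S_H$ agree with $S_0$ when the midpoint is typical, and give the true order under $f_H$ otherwise.

For any quadratic, $f(y)-f(y')=\nabla f(x)\cdot(y-y')$ exactly. For two independent candidates from any isotropic Gaussian, the direction of $y-y'$ is uniform and independent of the midpoint. Moreover, $h_x(\sqrt n\,z/|z|)$ differs from $h_x(z)$ only if $\theta_\rho$ lies between $|v\cdot z|$ and $\sqrt n\,|v\cdot z|/|z|$. The probability of that event tends to zero and does not depend on $x$. Conditioning on the midpoint shows that, for large $n$, $S_0$ is $a$-accurate for $f_0$ and $S_H$ is $a$-accurate for $f_H$, for every $H$.

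*3. The surrogate for (ii).* Given $(x,\sigma)$, write $y=x+\sigma z$. Let $X_0,X_1,Y$ be $|y-e|^2$, $|y+e|^2$ and $f_H(y)$, each standardized to mean zero and variance one. Put $b=1.07$. Let $L(X_1)$ be $-1$, $0$ or $1$ according as $X_1<-b$, $|X_1|\le b$ or $X_1>b$. Let $S_0$ use the model

$$f_A(y)=L(X_1)+\tfrac14\arctan X_0.$$

It ranks candidates first by $L$ and then by $f_0$, and it does not depend on $H$. Let $S_H$ use the same model when the center $x$ is typical, and $f_H$ itself otherwise.

We claim that both surrogates are $0.54$-accurate for small $\nu$ and large $n$. It suffices to examine an arbitrary sequence of choices $(x,\sigma,H)$ with $n\to\infty$ and $\nu\to0$. For $f_H$ we may assume that $x$ is typical. The argument for $f_0$ involves only $X_0,X_1$ and does not need this.

Write $Q_M=(z\cdot Mz-\operatorname{tr}M)/\sqrt{2\operatorname{tr}M^2}$. Up to positive factors, $X_0,X_1,Y$ are

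$$\begin{aligned}&2|x-e|\,u\cdot z+\sigma\sqrt{2n}\,Q_I,\\ &2|x+e|\,v\cdot z+\sigma\sqrt{2n}\,Q_I,\\ &2|x+e||Hv|\,u'\cdot z+\sigma\sqrt{2\operatorname{tr}H^2}\,Q_H.\end{aligned}$$

The linear and quadratic parts are uncorrelated. Since $|Hv|^2\to\lambda$ and $\operatorname{tr}H^2/n\to\lambda$, these two parts have asymptotically the same weights in $Y$ as in $X_1$. Also $\mathbf E[Q_IQ_H]\to\rho$, $u'\cdot v\to\rho$ and $u'\cdot u-\rho\,v\cdot u\to0$. Thus the covariances of $Y-\rho X_1$ with $X_0$ and $X_1$ tend to zero.

In any fixed linear combination of $X_0,X_1,Y$, the variance is bounded and the quadratic part has operator norm $O(n^{-1/2})$. Its cumulants of order at least three therefore tend to zero. So every subsequential limit is jointly Gaussian, with $Y=\rho X_1+\sqrt{1-\rho^2}\,\xi$ and $\xi$ independent of $(X_0,X_1)$. Ties and the values $X_1=\pm b$ have probability zero in the limit, so the accuracies converge along the subsequence.

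In the limit, take two independent copies, and let $\mathcal E$ be the event $L(X_1)=L(X_1')$. The accuracy for $f_0$ is at least

$$\mathbf P(\mathcal E)=(2\Phi(b)-1)^2+2(1-\Phi(b))^2>0.55.$$

Given the $X$ variables, $\operatorname{sgn}(Y-Y')$ has mean $K_\rho((X_1-X_1')/\sqrt2)$. The absolute value of this mean has expectation $1/2$ and is at most $|X_1-X_1'|/\sqrt\pi$. Outside $\mathcal E$, the verdict has the sign of this mean. Therefore

$$\mathbf E[S_0\operatorname{sgn}(Y-Y')]\ge\frac12-\frac2{\sqrt\pi}\mathbf E\big[|X_1-X_1'|\mathbf 1_{\mathcal E}\big]=\frac12-\frac2{\sqrt\pi}\Big(\frac2{\sqrt\pi}-4\varphi(b)\Phi(b)\Big)>0.09.$$

Both limiting accuracies exceed $0.545$, which proves the claim.

*4. The algorithm cannot distinguish the problems.* In either case, run it against $S_0$. Its calls are independent of $H$. By (8), with probability at least $1-\exp(-cn)$, all their midpoints in (i), or centers in (ii), are typical. On that event, the run against $S_H$ with the same seed is identical.

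No point is at distance less than $1$ from both $e$ and $-e$. Hence the success probability on $f_0$ and the average success probability on $f_H$ sum to at most $1+\exp(-cn)$. Either $f_0$ or some $f_H$ is the required instance. □

Below the threshold, then, an algorithm cannot reliably finish closer to the optimum than the origin, although one precise comparison of $e$ and $-e$ would separate the two problems.

The obstruction comes from high dimension. For any $a>1/2$, two functions in $\mathcal F_\kappa$ with different minimizers cannot share an $a$-accurate surrogate. At the minimizer of their sum, their gradients are nonzero and opposite, so the sum of the two accuracies there tends to one as $\sigma\to0$. Thus the surrogate always determines the optimum. Theorems 1 and 2 decide when this information can be extracted with few calls.

### 3.3. The threshold for local exploitation

Algorithm 1 consults the surrogate far from its starting point. If a step must be chosen from verdicts near the present individual, a higher accuracy is needed.

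**Theorem 3.** *(i) Let $a>2/3$, let $f\in\mathcal F_\kappa$ have $|x^*|\le R$, and let the surrogate be $a$-accurate. With $O((n+\log(T/\beta))/(a-2/3)^2)$ calls per generation, Algorithm 2 has the following properties with probability at least $1-\beta$. Whenever $|\nabla f(x_t)|\ge\ell_t$, we have $d_t\cdot\nabla f(x_t)\ge\chi|\nabla f(x_t)|$. Moreover,*

$$|x_T-x^*|^2\le\kappa R^2\Big(1-\frac{3\chi^2}{4\kappa}\Big)^T.$$

*(ii) Let $1/2\le a<2/3$. Consider any surrogate-only algorithm that compares only pairs whose midpoint is within $2(2/3-a)R$ of the origin. There are a sphere function with $|x^*|=R$ and a fixed $a$-accurate surrogate for which its output satisfies $\mathbf Ef(\hat x)\ge f(0)$.*

**Proof.** (i) Put $\gamma'=\gamma-\delta=a-1/3>1/3$. Suppose that the compact set $U$ of unit vectors with $A_h(u)\ge\gamma'$ is nonempty. For $u,u'\in U$,

$$2\gamma'\le\mathbf E|s_u+s_{u'}|=1+\psi(u\cdot u'),$$

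so $u\cdot u'>-1/2$. We now bound $\psi$ by a line, in the manner of Goemans and Williamson [7]:

$$\psi(t)\le(1+8t)/9\qquad(-1/2\le t\le1).$$

Equality holds at both endpoints. On $[-1/2,0]$ the bound follows from $\psi'\le4/(\pi\sqrt3)<8/9$, and on $[0,1]$ it follows from convexity. For any convex combination $m=\sum_iw_iu_i$ of members of $U$, the Cauchy–Schwarz inequality gives

$$\gamma'^2\le\mathbf E\Big(\sum_iw_is_{u_i}\Big)^2=\sum_{i,j}w_iw_j\psi(u_i\cdot u_j)\le\frac{1+8|m|^2}9.$$

Thus $|m|^2\ge(9\gamma'^2-1)/8=\chi^2$. The shortest such $m$ satisfies $m\cdot u\ge|m|^2$ for all $u\in U$. Lemma 1, with failure probability $\beta/T$ in each generation, now proves the claim about $d_t$.

Let $\Delta_t=f(x_t)-f(x^*)$. We show by induction that $\Delta_t\le B_t$, which holds at $t=0$. There are two cases.

1. If $|\nabla f(x_t)|\ge\ell_t$, smoothness and (1) give $\Delta_{t+1}\le\Delta_t-\chi\ell_t\sqrt{2\Delta_t}+\kappa\ell_t^2/2$. The right side is convex in $\Delta_t\in[0,B_t]$. Its endpoint values are $\chi^2B_t/(4\kappa)$ and $B_{t+1}$.
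2. Otherwise, $\Delta_{t+1}\le\ell_t^2/2+\ell_t^2+\kappa\ell_t^2/2\le\chi^2B_t/\kappa$.

Since $\chi^2\le3/8$, both cases give $\Delta_{t+1}\le B_{t+1}$. Finally, $|x_T-x^*|^2\le2\Delta_T$.

(ii) Scale so that $R=1$, and put $r=2(2/3-a)$. Take unit vectors with $e_1+e_2+e_3=0$, and let $f_i(x)=\frac12|x+e_i|^2$. When the midpoint of $y,y'$ has norm at most $r$, let $S_i$ be the majority of the three signs $\operatorname{sgn}(e_j\cdot(y-y'))$. Elsewhere let $S_i$ give the true order under $f_i$.

Almost surely exactly two of the signs agree with the majority. By symmetry, each does so with probability $2/3$. At a midpoint of norm at most $r$, the gradient of $f_i$ makes an angle of at most $\arcsin r\le\pi r/2$ with $e_i$. So $S_i$ has accuracy at least $2/3-r/2=a$.

The algorithm receives the same verdicts on all three problems, while

$$\frac13\sum_{i=1}^3\big(f_i(\hat x)-f_i(0)\big)=\frac12|\hat x|^2\ge0.$$

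Taking expectations proves the claim for at least one $i$. □

Expected one-step improvement is the kind of criterion used in [1,4]. Theorems 1 and 3 show that such a local criterion does not decide whether a surrogate is sufficient. Between $a_*(\kappa)$ and $2/3$ it fails in the worst case, although the optimum can still be found from the surrogate alone.

## 4. Conclusions and future work

For smooth strongly convex problems and pairwise surrogates whose accuracy is guaranteed under all isotropic Gaussian mutations, the need for evolution control has a sharp threshold. Above $a_*(\kappa)$, which is always below $58.2\%$, the surrogate alone supports linear convergence with a number of calls linear in the dimension. Below it, every algorithm needs either precise evaluations or exponentially many calls in the worst case. Local descent has the higher threshold $2/3$.

Several questions remain. We have not settled the behavior exactly at the two thresholds. For real-valued surrogates, Theorems 1 and 2 place the critical accuracy between $0.54$ and $0.582$ when $\kappa\ge6$, but do not identify it. Finally, Algorithm 1 establishes what is possible and is not practical. It is open whether every accuracy above $a_*(\kappa)$ allows a cost polynomial in $\kappa$ as well as in $n$.
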